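# Near-Minimal Constraint Violation Probability in Predictive Control with Unknown Independent Disturbances and a Polylogarithmic Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing the probability of constraint violation seems to require a model of the disturbance. We show that a polylogarithmic margin on the size of the disturbance can replace this model, and we determine the order of the margin. We consider a known linear system with $m$ polytopic constraints over $T$ steps, which can keep a relative clearance $\delta$ from the constraints when undisturbed. The disturbances are independent over time and have unknown distributions. Either they are symmetric, or one independent recorded scenario is available. For every fixed $\beta>2$, a predictive controller that solves polynomially many quadratic programs has closed-loop violation probability at most $\beta p^*+\eta$. Here $p^*$ is the minimum over all causal policies that know the distributions but face disturbances $K$ times larger. The margin $K=O(\delta^{-1}\log(mT))$ suffices if $\eta$ is polynomially small. It grows only doubly logarithmically in $1/\eta$, and $K=O(\delta^{-1}\log(mT)\log(2T))$ suffices for $\eta=0$. Examples with $\delta=1/2$ show that no controller with this information can improve the order of $K$ or the factor $2$. For stable systems with symmetric disturbances, a variant is input-to-state stable and has a margin independent of $T$.

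## I. Introduction

A safety-critical controller should violate its constraints as rarely as possible. Robust model predictive control (MPC) pursues this goal with a bound on the disturbance. Stochastic MPC uses a distribution and a risk level. Both lose their guarantees when the description of the disturbance is wrong or outdated.

Fink, Brüdigam, Wollherr, and Leibold [1], building on [2], therefore ask for a controller that satisfies the constraints whenever possible and otherwise minimizes the probability of violating them. Their method, constraint violation probability minimization (CVPM), does so for the predicted trajectory under a truncated Gaussian model.

Two questions remain open in [1]. First, the minimized probability belongs to an open-loop prediction, and it is not compared with what the best feedback policy achieves. Second, the disturbance model is still needed, although distrust of that model motivates the method. We treat both questions together: how close can a controller without a disturbance model come to the minimal closed-loop violation probability?

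### A. Related Work

For a known distribution, the minimal violation probability is given by dynamic programming [3], whose direct implementation scales exponentially with the state dimension. Scalable methods restrict the policy, for example to open-loop inputs [4] or to a layered architecture [5]. CVPM [1] is recursively feasible and input-to-state stable (ISS) under assumptions, but has no closed-loop optimality bound.

Scenario MPC [6] and data-based tubes [7] avoid a parametric model. They certify a prescribed risk level, and smaller levels require more samples. They do not compare the risk with the smallest possible one. Competitive control [8] and distributionally robust regret optimization [9] do compare with a better informed controller, but for quadratic costs.

A single sample per stage is known to suffice for prophet inequalities [10] and online resource allocation [11], [12]. These results concern the expected reward. We are not aware of an earlier bound on the closed-loop violation probability by a multiple of its minimum when the distribution is unknown.

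Several of our tools come from elsewhere.

- Raising the weights of endangered constraints is the principle of online load balancing [13] and of reweighted least-squares algorithms [15].
- Exchanging the sample with the realization is standard in single-sample arguments [10].
- Our merging of time intervals follows the Rademacher–Menshov method, and our use of entropy is in the spirit of [17].
- Our lower bound combines the halving adversary of [14], the triangular truncation of the Hilbert matrix [16], and Kashin's theorem [20].

### B. Contribution and Structure

We propose one controller, which uses no disturbance bound, covariance, or risk parameter. Let $M=mT$. Under the clearance and independence assumptions of Section II, Theorem 1 bounds its violation probability by $\beta p^*+\eta$, simultaneously for all $\beta\in(2,3]$ and $\eta\in[0,1)$. The benchmark $p^*$ refers to disturbances enlarged by a factor of order

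$$\frac{\log M}{\delta}\,\log\Big(2+\min\Big\{T,\ \frac{\log(1/\eta)}{\log M}\Big\}\Big),$$

with a constant depending only on $\beta$. The distributions may vary with time and need not have any moments. Theorem 3 shows that this order is necessary on a family of systems with $\delta=1/2$. Theorem 4 shows that no margin permits $\beta<2$. Theorem 2 treats unbounded horizons for stable systems.

Section II states the problem, Section III the method, and Section IV its properties. Section V gives the worst-case examples. Sections VI and VII discuss the results and conclude.

### C. Notation

Vector inequalities and $1/a$ are understood entrywise. For $a>0$, we write $\|v\|_a^2=\sum_j a_jv_j^2$. Random signs are independent and uniform on $\{-1,1\}$. For integers $s<t$, the interval $(s,t]$ is $\{s+1,\dots,t\}$.

## II. Problem Setup

### A. System Dynamics

We consider

$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad t=0,\dots,T-1, \tag{1}$$

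with known $A$, $B$, and $x_0$. The state is measured, so $w_1,\dots,w_t$ are known when $u_t$ is chosen. The matrix $A$ need not be stable.

The constraints are $x_{t+1}\in\mathcal X=\{x:Hx\le h\}$ and $u_t\in\mathcal U=\{u:Fu\le f\}$. Both polytopes are compact and have nonempty interior. Together they have $m\ge4$ rows. Each row is scaled so that its entry of $Hx-h$ or $Fu-f$ has minimum $-1$ over the polytope.

### B. Model Predictive Control

We stack $(Fu_t-f,\ Hx_{t+1}-h)$ for $t=0,\dots,T-1$ into $z\in\mathbb R^M$, where $M=mT$. All constraints hold if and only if $z\le0$, and then $z\in[-1,0]^M$. By (1),

$$z=z^\circ+\sum_{t=1}^T\Gamma_tw_t+\sum_{t=0}^{T-1}\Lambda_tu_t \tag{2}$$

with known coefficients. The changes of $z$ that inputs from time $t$ onward can produce form the subspace

$$S_t=\sum_{i\ge t}\operatorname{range}\Lambda_i,\qquad S_0\supseteq S_1\supseteq\dots\supseteq S_T=\{0\}.$$

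**Assumption 1.** For $w=0$, some input sequence gives $z\le-\delta\mathbf 1$, where $\delta>0$.

The largest such $\delta$ is found by a linear program. If $x_0=0$ and both polytopes are symmetric about the origin, $\delta=1/2$ is admissible.

**Assumption 2.** The disturbances $w_1,\dots,w_T$ are independent, and the controller receives a forecast $\hat w$ in one of two ways:

- (a) each $w_t$ has the same distribution as $-w_t$, and $\hat w=0$; or
- (b) $\hat w$ is an independent copy of the sequence $w$.

Case (b) includes every truncated Gaussian disturbance of [1], with unknown covariance and support.

### C. Problem Statement

Let $p^*_T(K)$ be the infimum of $\Pr(z\not\le0)$ over all causal measurable policies when (1) is driven by $Kw$. These policies may be nonlinear and may depend on the distributions. Randomization does not lower the infimum. We call $K$ the *margin*.

**Problem 1.** Find a controller that does not know the distributions, and the smallest margin $K$, such that its violation probability under $w$ is at most $\beta p_T^*(K)+\eta$ whenever Assumptions 1 and 2 hold.

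For $\eta=0$, the controller must in particular be safe almost surely whenever $p_T^*(K)=0$. Problem 1 thus covers both the safe and the probabilistic case of [1].

## III. Method

### A. Nominal Plan

At time $0$, the controller minimizes a strictly convex quadratic performance cost of the inputs, subject to

$$\bar z:=z^\circ+\sum_t\Gamma_t\hat w_t+\sum_t\Lambda_t\bar u_t\le-\tfrac{\delta}{2}\mathbf 1. \tag{3}$$

It applies $\bar u_0$. If (3) is infeasible, it raises an *alarm*. After any alarm, an arbitrary fallback with inputs in $\mathcal U$ is used.

### B. Correction by Reweighting

The controller maintains a correction $y$, a multiplier $\lambda$, and weights $a$, all in $\mathbb R^M$. Initially $y=\lambda=0$ and $a=\mathbf 1$. Its threshold is

$$\theta=\frac{\delta}{2\log_2(2M)}. \tag{4}$$

At time $t\ge1$, it observes the forecast error $d_t=w_t-\hat w_t$ and sets $\rho=1$. It then repeats the following *pass* until $\rho=0$.

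1. Compute $v=\arg\min\{\|v\|_a^2: v\in\Gamma_td_t+S_t\}$.
2. Take the largest $\alpha\in[0,\rho]$ with $|\lambda_j+\alpha a_jv_j|\le\theta a_j$ for all $j$.
3. Update $y\leftarrow y+\alpha v$, $\ \lambda_j\leftarrow\lambda_j+\alpha a_jv_j$ for all $j$, and $\rho\leftarrow\rho-\alpha$.
4. Double every $a_j$ with $|\lambda_j|=\theta a_j$. If $\|a\|_1>M^2$, raise an alarm.

Afterwards, $\bar z+y$ describes a trajectory driven by $(w_1,\dots,w_t,\hat w_{t+1},\dots,\hat w_T)$ whose past inputs are those already applied. For $t<T$, its input $u_t$ is applied.

**Remark 1.** Step 1 is an unconstrained linear-quadratic problem with initial state $d_t$, solved by a Riccati recursion. A constraint whose predicted value keeps drifting receives a larger weight, so later corrections avoid it.

## IV. Properties

### A. Recursive Feasibility

**Lemma 1.** For any threshold $\theta>0$ and any forecast errors, $\|y\|_\infty\le\theta\log_2(2M)$ holds until an alarm occurs. At most $T+2M\log_2M+1$ passes are executed in total.

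The proof is given in Appendix A. By (3) and (4), every plan before an alarm satisfies all remaining constraints. Hence the input constraints always hold, and a state constraint can be violated only if an alarm occurs.

### B. Violation Probability

The first lemma extracts linear responses from an arbitrary policy. The policy only has to succeed for more than half of all sign patterns. For $\beta\in(2,3]$, let

$$\gamma_\beta=1/\log_2(2-2/\beta).$$

**Lemma 2.** Let $S^1\supseteq\dots\supseteq S^n$ be subspaces of $\mathbb R^M$, let $\sigma_1,\dots,\sigma_n$ be random signs, and let

$$Z=Z_0+\sum_{i=1}^n\big(\sigma_ib_i+s_i(\sigma_1,\dots,\sigma_i)\big),$$

where $Z_0$ and the $b_i$ are fixed and $s_i$ takes values in $S^i$. If $\Pr(Z\notin[-1,0]^M)\le1/\beta$, then there are $g_i\in b_i+S^i$ with $\sum_ig_{i,j}^2\le\gamma_\beta^2$ for every $j$.

The proof is given in Appendix B. The second lemma bounds the probability of an alarm. Let

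$$n_\eta=\min\big\{T,\ \lceil\ln(1/\eta)/\ln M\rceil\big\},\qquad n_0=T.$$

**Lemma 3.** Let $\beta\in(2,3]$, $\eta\in[0,1)$, $\theta>0$, and $K\ge600\,\gamma_\beta\log_2(2n_\eta)/\theta$. Fix vectors $\mu_t,b_t$ and let $\varepsilon_t$ be random signs. Suppose that some causal policy, from some initial state, has violation probability $q\le1/\beta$ under the disturbances $K(\mu_t+\varepsilon_tb_t)$. Then the recursion of Section III-B with $d_t=\kappa\varepsilon_tb_t$, $\kappa\in\{1,2\}$, raises an alarm with probability at most $q+\eta$.

The proof is given in Appendix C. We can now state the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold. For all $\beta\in(2,3]$, $\eta\in[0,1)$, and

$$K\ge\frac{1200\,\gamma_\beta}{\delta}\,\log_2(2M)\,\log_2(2n_\eta), \tag{5}$$

the controller of Section III satisfies

$$\Pr(z\not\le0)\le\beta\,p_T^*(K)+\eta .$$

*Proof.* Fix a policy $\pi$ for the disturbance $Kw$. Let $\tilde w=-w$ in case (a) and $\tilde w=\hat w$ in case (b). The distribution of $(w,\tilde w)$ is unchanged if $w_t$ and $\tilde w_t$ are exchanged at any set of times. We may therefore write

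$$w_t=\mu_t+\varepsilon_tb_t,\qquad\tilde w_t=\mu_t-\varepsilon_tb_t,$$

with random signs $\varepsilon_t$ independent of $(\mu,b)$. Then $d_t=\kappa\varepsilon_tb_t$, with $\kappa=1$ in case (a) and $\kappa=2$ in case (b).

Condition on $(\mu,b)$, and let $q$ be the conditional violation probability of $\pi$. If $q>1/\beta$, our conditional violation probability is at most $1<\beta q$. Suppose that $q\le1/\beta$.

In case (a), (3) is feasible by Assumption 1. In case (b), $\pi$ succeeds on $K\hat w$ with conditional probability $1-q$. Combine its trajectory, with weight $1/K$, and the trajectory of Assumption 1, with weight $1-1/K$. This gives a trajectory driven by $\hat w$ with $z\le-(1-1/K)\delta\mathbf 1$. Since $K\ge2$, (3) is infeasible with conditional probability at most $q$.

By (4), (5), and Lemma 3, the recursion raises an alarm with conditional probability at most $q+\eta$. Lemma 1 now bounds the conditional violation probability by $2q+\eta\le\beta q+\eta$. Take expectations and then the infimum over $\pi$. ∎

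**Remark 2.** The controller does not depend on $\beta$, $\eta$, or $K$. For $\eta=M^{-k}$ with $k\ge1$, the margin is $O(\gamma_\beta\delta^{-1}\log M\log(2k))$. For $\eta=0$, it is $O(\gamma_\beta\delta^{-1}\log M\log(2T))$. Since the proof uses only the form (2), known time-variant dynamics and constraints are covered as well.

### C. Stability and Unbounded Horizon

Now let $A$ be Schur stable, as in [1], and let $h\ge\delta\mathbf 1$ and $f\ge\delta\mathbf 1$. Choose an integer $N\ge\sum_{i\ge0}\|A^i\|_H$, where the matrix norm is induced by $\|x\|_H=\|Hx\|_\infty$.

At each time $kN$, $k\ge0$, start a copy of the recursion with horizon $2N$, zero initial state, zero nominal plan, and threshold $\theta=\delta/(3\log_2(4mN))$. Copy $k$ receives $w_t$ for $t\in(kN,(k+1)N]$ and zeros afterwards. Its inputs $u^k_t$ are zero before its start and after an alarm. We apply

$$u_t=\sum_k\varphi^k_tu^k_t,\qquad\varphi^k_t=\min\{1,\max\{0,\ k+2-t/N\}\}. \tag{6}$$

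**Theorem 2.** Under these conditions, (6) satisfies the input constraints, and there is a constant $C$ such that

$$\|x_t\|\le\|A^tx_0\|+C\sup_{s\le t}\|w_s\|$$

for all initial states and disturbances. In particular, the closed loop is ISS. Let in addition $x_0=0$, let Assumption 2(a) hold, and let

$$K\ge4500\,\delta^{-1}\log_2(4mN)\log_2(4N).$$

Then, for every $T$, the probability of a violation within $T$ steps is at most $6\,p^*_{T+2N}(K)$.

The proof is given in Appendix D.

## V. Worst-Case Examples

The following bounds hold for all controllers, including randomized ones with unlimited computing power.

### A. Necessity of the Margin

**Theorem 3.** There are absolute constants $C,c_0>0$ with the following property. For all integers $R\ge2$ and $3\le k\le2^R$, there is a system with nilpotent $A$, $x_0=0$, symmetric $\mathcal X$ and $\mathcal U$, $T=2kR+1$, and $2^R\le M\le2^{CR}$. For every controller of this system that receives at most one recorded scenario, there are independent, symmetric, finitely supported disturbances such that

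$$p_T^*(c_0R\ln k)=0\qquad\text{and}\qquad\Pr(z\not\le0)\ge27^{-T}.$$

The proof is given in Appendix E.

On these systems, $\delta=1/2$ and $\ln M$ is of order $R$. For $\eta=27^{-T}/2$, the ratio $\ln(1/\eta)/\ln M$ is of order $k$, so the margin (5) is $O(R\ln k)$ for fixed $\beta$. Theorem 3 excludes the margin $c_0R\ln k$ for every finite $\beta$. Hence (5) has the optimal order as this ratio ranges from a constant to a power of $M$. Taking $k\ge R$ gives the same conclusion for $\eta=0$.

### B. Necessity of the Factor Two

**Theorem 4.** For every $\beta<2$ and $K\ge1$, there is a scalar system with $T=1$, $m=4$, and $\delta=1/2$ on which every controller with one recorded scenario has violation probability larger than $\beta p_1^*(K)$ for some distribution.

*Proof.* Let $x_1=u_0+w_1$, $\mathcal X=[-1,1]$, and $\mathcal U=[-3Kn,3Kn]$. Under distribution $i\in\{1,\dots,n\}$, the disturbance equals $3i$ with probability $\vartheta$ and is otherwise uniform on $\{3,6,\dots,3n\}$. The input $-3Ki$ shows $p_1^*(K)\le1-\vartheta$.

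Each input succeeds for at most one value of $w_1$. Choose $i$ uniformly. With probability $1-\vartheta$, the scenario is independent of $i$. The controller therefore selects the value $3i$ with probability at most $\vartheta+(1-\vartheta)/n$, and it succeeds with probability at most $\vartheta^2+2(1-\vartheta)/n$. For some $i$, its violation probability is thus at least $(1-\vartheta)(1+\vartheta-2/n)$. Choose $\vartheta<1$ and $n$ with $1+\vartheta-2/n>\beta$. ∎

## VI. Discussion

In [1], the disturbance set is a tuning parameter, and the violation probability is approximated online. Here, neither a set nor a probability is computed. The guarantee concerns the closed loop, and the benchmark includes all nonlinear policies. Rare large disturbances need no separate treatment, because the distributions are arbitrary.

The result has limits. It does not compare with $p_T^*(1)$, which Theorem 3 shows to be impossible in general. The constants are large and have not been optimized, so (5) is a scaling law and not a design rule. We do not show that the factor $1/\delta$ is necessary. The performance cost is optimized only for the nominal plan, and Theorem 1 makes no claim about the state after an alarm. Temporally correlated disturbances are not covered.

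## VII. Conclusion

Consider linear systems with independent disturbances and a positive clearance from polytopic constraints. Given symmetry or one recorded scenario, reweighted linear-quadratic control comes within any factor above two of the minimal closed-loop violation probability for polylogarithmically larger disturbances. For constant clearance, both the factor and the order of the margin are optimal in the worst case.

## Appendix A: Proof of Lemma 1

We analyze the recursion without the alarm test. It agrees with the controller until the first alarm.

Parametrize time step $t$ by $\tau=t-\rho\in[t-1,t]$. Then $y$ and $\lambda$ are continuous and piecewise linear, with $y'=v$ and $\lambda_j'=a_jv_j$. The weights are nondecreasing and are taken right-continuous. Always $|\lambda_j|\le\theta a_j$. Optimality of $v$ gives $\lambda'\perp S_t$. Since the subspaces decrease,

$$\lambda(\tau)\perp S_t\qquad\text{for }\tau\le t. \tag{7}$$

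For an interval $I=(s,t]$, define its set of *responses*

$$\mathcal R_I=\sum_{i\in I}\Gamma_id_i+S_{s+1},$$

which contains $y(t)-y(s)$. Further, define

$$V(s,\tau)=\int_s^\tau\langle\lambda(\xi)-\lambda(s),\,y'(\xi)\rangle\,d\xi,\qquad\Psi(\tau)=M+\frac{4}{\theta^2}V(0,\tau).$$

For continuous, piecewise smooth $\phi$ with $\phi(s)=0$, summation by parts gives

$$\int_s^\tau\frac{d\phi}{a_j}=\frac{\phi(\tau)}{a_j(\tau)}+\sum\frac{\phi}{2a_j^-}.$$

The sum runs over the doublings of $a_j$ in between, and $a_j^-$ is the weight just before a doubling. At a doubling, $|\lambda_j|=\theta a_j^-$. We apply this with $\phi=\lambda_j$ and $\phi=\lambda_j^2/2$ for $s=0$, and with $\phi=(\lambda_j-\lambda_j(s))^2/2$. This yields

$$|y_j|\le\theta\big(1+\tfrac12\log_2a_j\big), \tag{8}$$

$$\Psi=\|a\|_1+2\theta^{-2}\|\lambda\|_{1/a}^2\ge\|a\|_1, \tag{9}$$

$$V(s,t)\ge\tfrac12\|\lambda(t)-\lambda(s)\|^2_{1/a(t)}. \tag{10}$$

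For integers $s\le r<t$, splitting the integral and using (7) gives

$$V(s,t)=V(s,r)+V(r,t)+\langle\lambda(r)-\lambda(s),g\rangle\quad\text{for all }g\in\mathcal R_{(r,t]}. \tag{11}$$

Now let $g\in\mathcal R_{(t-1,t]}$. During step $t$, (7) allows us to replace $y'$ by $g$ in these integrals. Thus $|\Psi'|=4\theta^{-2}|\langle\lambda,g\rangle|\le4\|g\|_\infty\Psi/\theta$, and

$$\Psi(\tau)\le\Psi(t-1)\exp(4\|g\|_\infty/\theta)\qquad\text{on }[t-1,t]. \tag{12}$$

By (9) and (12), the weights stay bounded during the step. Every pass either ends the step or doubles a weight, so the step ends after finitely many passes.

Moreover, $\|\lambda'\|_{1/a(t)}\le\|v\|_{a}\le\|g\|_{a}\le\|g\|_{a(t)}$, where $a$ is the current weight. The integrand of $V(t-1,t)$ is therefore at most $(\tau-t+1)\|g\|^2_{a(t)}$, and

$$V(t-1,t)\le\tfrac12\|g\|_{a(t)}^2. \tag{13}$$

Before an alarm, $a_j\le M^2$. Then (8) gives the bound on $y$. Each weight doubles at most $2\log_2M$ times before an alarm, which gives the bound on the number of passes. ∎

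## Appendix B: Proof of Lemma 2

Let $Q$ be the uniform distribution on the sign patterns with $Z\in[-1,0]^M$. Set

$$v_i=\mathrm E_Q[\sigma_i\mid\sigma_1,\dots,\sigma_{i-1}],\qquad\rho_i=\mathrm E_Q(\sigma_i-v_i)^2=\mathrm E_Q(1-v_i^2).$$

A sign with mean $v$ has entropy at most $\sqrt{1-v^2}$ bits [18]. The chain rule and Jensen's inequality give

$$n+\log_2(1-1/\beta)\le\operatorname{Ent}(Q)\le\sum_i\sqrt{\rho_i}.$$

Consequently,

$$\prod_i\sqrt{\rho_i}\ge1-\sum_i(1-\sqrt{\rho_i})\ge\log_2(2-2/\beta)=1/\gamma_\beta>0.$$

The functions $\nu_i=(\sigma_i-v_i)/\sqrt{\rho_i}$ are orthonormal in $L^2(Q)$. Each $\nu_i$ is orthogonal to all functions of $\sigma_1,\dots,\sigma_{i-1}$. The matrix $D_{il}=\mathrm E_Q[\nu_i\sigma_l]$ is therefore upper triangular, with diagonal entries $\sqrt{\rho_i}$.

By Bessel's inequality, the columns of $D$ have norm at most one. Its squared singular values thus sum to at most $n$. By the inequality of arithmetic and geometric means, the product of the largest $n-1$ of them is at most $\mathrm e$. Since $\det D\ge1/\gamma_\beta$, we obtain $\|D^{-1}\|_2\le\sqrt{\mathrm e}\,\gamma_\beta$.

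Let $Y_i=\mathrm E_Q[\nu_iZ]$. The term $Z_0$ and the terms with index below $i$ do not contribute, so

$$Y_i\in\sum_{l\ge i}D_{il}b_l+S^i.$$

Bessel's inequality also gives $\sum_iY_{i,j}^2\le\operatorname{Var}_Q(Z_j)\le1/4$.

Define $g_i=\sum_l(D^{-1})_{il}Y_l$. Since $D^{-1}$ is upper triangular and the subspaces decrease, $g_i\in b_i+S^i$. Finally, $\sum_ig_{i,j}^2\le\mathrm e\gamma_\beta^2/4\le\gamma_\beta^2$. ∎

## Appendix C: Proof of Lemma 3

Let $c=4\gamma_\beta/K$ and $\zeta=\max\{q,\eta\}$. Write $\zeta=M^{-k}$, with $k=\infty$ if $\zeta=0$. Set

$$n=1\ \text{ if }k<6,\qquad n=\min\{T,\lfloor k/2\rfloor-2\}\ \text{ if }k\ge6.$$

Then $n\le n_\eta$, and hence

$$c\log_2(2n)\le\theta/150. \tag{14}$$

**Step 1: Responses obtained from the policy.** For a family $\mathcal F$ of disjoint intervals, define the seminorm

$$\|d\|_{\mathcal F}=\min\Big\{\max_j\Big(\sum_{I\in\mathcal F}g_{I,j}^2\Big)^{1/2}:\ g_I\in\mathcal R_I\Big\}.$$

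Fix $\varepsilon$, and multiply all signs in the $i$-th interval of $\mathcal F$ by a further random sign $\sigma_i$. The trajectory of the policy then has the form in Lemma 2, with $S^i=S_{s+1}$ if the $i$-th interval is $(s,t]$. Indeed, an input chosen from time $s+1$ until the next interval begins depends only on $\sigma_1,\dots,\sigma_i$, and it acts in $S_{s+1}$.

If the policy fails for at most a fraction $1/\beta$ of the patterns $\sigma$, Lemma 2 gives $\|d\|_{\mathcal F}\le\kappa\gamma_\beta/K\le c/2$. The mean of this fraction over $\varepsilon$ is $q$. By Markov's inequality,

$$\Pr(\|d\|_{\mathcal F}>c/2)\le3q.$$

For the family of all single steps, the fraction equals $q\le1/\beta$. Hence there are deterministic vectors $g_t$ with

$$\varepsilon_tg_t\in\mathcal R_{(t-1,t]},\qquad\sum_tg_{t,j}^2\le c^2\quad\text{for all }j. \tag{15}$$

We use Kahane's inequality [19, Ch. 2]: for fixed vectors $v_t$, any seminorm, and $r>0$,

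$$\Pr\Big(\Big\|\sum_t\varepsilon_tv_t\Big\|>2r\Big)\le4\Pr\Big(\Big\|\sum_t\varepsilon_tv_t\Big\|>r\Big)^2.$$

It gives $\Pr(\|d\|_{\mathcal F}>c)\le36q^2$. Let $\mathcal G$ be the event that $\|d\|_{\mathcal F}\le c$ for all families of at most $n$ intervals. There are at most $M^{2n}$ such families. If $k\ge6$, then $q\le M^{-2n-4}$, and since $M\ge4$,

$$\Pr(\mathcal G^c)\le36M^{2n}q^2\le q/2. \tag{16}$$

**Step 2: Merging intervals.** Let $(s,t]$ be divided into at most $n$ consecutive blocks, and let $D$ be the sum of $V$ over these blocks. We claim that, on $\mathcal G$,

$$\sqrt{V(s,t)}\le\sqrt D+\lceil\log_2n\rceil\,c\sqrt{\|a(t)\|_1/2}. \tag{17}$$

Merge neighboring blocks in pairs, leaving the last one alone if necessary. For the right-hand blocks, choose responses $g_I$ as in $\mathcal G$. Then $\sum_I\|g_I\|_{a(t)}^2\le c^2\|a(t)\|_1$. By (10), (11), and the Cauchy–Schwarz inequality, the new sum is at most

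$$D+c\sqrt{2D\|a(t)\|_1}\le\big(\sqrt D+c\sqrt{\|a(t)\|_1/2}\big)^2.$$

After $\lceil\log_2n\rceil$ rounds, one block remains. This proves (17).

**Step 3: Phases.** Let $t_i$ be the first integer time with $\Psi\ge2^iM$, or $\infty$ if there is none. Thus $t_0=0$. By (9), an alarm implies $t_P\le T$, where $P=\lfloor\log_2M\rfloor\ge\frac23\ln M$. By (12), (14), and (15), $\Psi(t_i)\le\frac54\,2^iM$ whenever $t_i\le T$.

Phase $i$ is the interval $(t_i,\min\{t_{i+1},T\}]$. During this phase, $\|a\|_1\le L:=\frac52\,2^iM$. We call the phase *complete* if $t_{i+1}\le T$. In a complete phase, $\Psi$ increases by at least $\frac34\,2^iM$, so

$$V(0,t_{i+1})-V(0,t_i)\ge\tfrac3{40}\theta^2L. \tag{18}$$

Monotonicity of the weights, (13), and (15) give, with sums over the phase,

$$\sum_t\|g_t\|_{a(t)}^2\le c^2L,\qquad\sum_tV(t-1,t)\le c^2L/2. \tag{19}$$

We assign to each $t$ in the phase a reference time $s_t\le t-1$, determined by $\varepsilon_1,\dots,\varepsilon_{t-1}$.

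- If $k<6$, let $s_t=0$.
- If $k\ge6$ and $n<T$, divide the phase into blocks. A block starting at $s$ ends at the first integer $t$ with $V(s,t)>\theta^2L/n$, or at the end of the phase. Let $s_t$ be the start of the block containing $t$.
- If $k\ge6$ and $n=T$, use single steps as blocks, so that $s_t=t-1$.

In all cases,

$$\|\lambda(t-1)-\lambda(s_t)\|^2_{1/a(t-1)}\le2\theta^2L/n. \tag{20}$$

This follows from $|\lambda_j|\le\theta a_j$ in the first case and from (10) in the others. Define

$$X_i=\sum_{t\text{ in phase }i}\varepsilon_t\,\langle\lambda(t-1)-\lambda(s_t),\,g_t\rangle .$$

**Step 4: A complete phase forces a large deviation.** Suppose that phase $i$ is complete, and that $\mathcal G$ holds if $k\ge6$. We claim that $X_i\ge\theta^2L/20$.

If $k<6$, then by (11) and (19) the left side of (18) is at most $c^2L/2+X_i$. The claim follows from (14).

Let $k\ge6$, and assume $X_i<\theta^2L/20$. By (11) and (19), the sum of $V$ over the blocks satisfies

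$$D\le c^2L/2+X_i\le0.051\,\theta^2L.$$

If $n<T$, every block except the last contributes more than $\theta^2L/n$ to $D$. So there are at most $n$ blocks, which is also true for $n=T$.

On $\mathcal G$, the whole phase has a response $g$ with $\|g\|_\infty\le c$, and $|\langle\lambda(t_i),g\rangle|\le\theta Lc$. By (11), (14), and (17), the left side of (18) is at most

$$\Big[\big(\sqrt{0.051}+\tfrac1{150}\big)^2+\tfrac1{150}\Big]\theta^2L<\tfrac3{40}\theta^2L.$$

This contradicts (18) and proves the claim.

**Step 5: Conclusion.** If $k\ge6$ and $n=T$, then $X_i=0$. No phase is complete on $\mathcal G$, and (16) proves the lemma.

In the other cases, the coefficients of the signs in $X_i$ are predictable. By (19) and (20), their squares sum to at most $2\theta^2c^2L^2/n$. The exponential martingale inequality and (14) give, on $\{t_i\le T\}$,

$$\Pr\big(X_i\ge\theta^2L/20\ \big|\ \text{history up to }t_i\big)\le\exp\Big(-\frac{n\theta^2}{1600c^2}\Big)\le\mathrm e^{-14n}.$$

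By successive conditioning, the probability that phases $0,\dots,P-1$ are all complete and all have such a deviation is at most $\mathrm e^{-14nP}\le M^{-9n}$.

In these cases $k<2n+6$. Hence $9n\ge k+\frac12$ and $M^{-9n}\le\zeta/2$. Together with (16) when $k\ge6$, an alarm has probability at most $q/2+\zeta/2\le q+\eta$. ∎

## Appendix D: Proof of Theorem 2

By Lemma 1, each copy has $\|Fu_t^k\|_\infty\le\delta/3$. At most two copies are active at a time, so $u_t\in\mathcal U$.

Before an alarm, only finitely many weight vectors can occur. For each of them, $v$ is linear in $d_t$. Hence $\|u_t\|$ is at most a constant times the largest of the last $2N$ disturbances. Since $A$ is Schur stable, the ISS bound follows.

Let $x_0=0$, and suppose that no copy with $kN<T$ raises an alarm. Their states satisfy $\|x^k_t\|_H\le\delta/3$. Set $\tilde x_t=\sum_k\varphi^k_tx^k_t$. The copy that receives $w_{t+1}$ has $\varphi_t^k=1$, so

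$$x_{t+1}-\tilde x_{t+1}=A(x_t-\tilde x_t)+\sum_k(\varphi_t^k-\varphi^k_{t+1})\,x^k_{t+1}.$$

At most one coefficient in the sum is nonzero, and it equals $1/N$. By the choice of $N$, $\|x_t-\tilde x_t\|_H\le\delta/3$. Since $\|\tilde x_t\|_H\le2\delta/3$, we have $x_t\in\mathcal X$ for $t\le T$.

Let $r_k$ be the alarm probability of copy $k$. Fix a policy for $Kw$, and condition on its history up to time $kN$. Apply Lemma 3 to the next $2N$ steps, with $\beta=3$, $\eta=0$, and $\kappa=1$, noting that $\gamma_3<2.5$. In the first $N$ steps, we symmetrize as in Theorem 1. In the last $N$ steps, we condition on the disturbances and take $\mu_t=w_t$, $b_t=0$. The conditional alarm probability is at most $3q$, whether or not $q\le1/3$. Averaging shows that the policy violates a constraint in these $2N$ steps with probability at least $r_k/3$, whatever its history.

The windows with even $k$ are disjoint. Taking products over even $k$ with $kN<T$, we obtain

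$$p^*_{T+2N}(K)\ge1-\prod_k(1-r_k/3)\ge\tfrac13\Big(1-\prod_k(1-r_k)\Big).$$

The second inequality holds because retaining each of several independent events with probability $1/3$ reduces the probability of their union by at most a factor three.

The alarms of different copies are independent. Thus some even copy raises an alarm with probability at most $3p^*_{T+2N}(K)$. The same argument applies to odd $k$. ∎

## Appendix E: Proof of Theorem 3

We use two classical results.

- *Kashin's theorem* [20], in dual form. There are an absolute constant $C_1\ge1$ and, for each $k$, an orthogonal $k\times k$ matrix $O$ with the following property. For $P=[I\ \ O]$, every $v\in\mathbb R^k$ equals $Py$ for some $y$ with $\|y\|_\infty\le C_1\|v\|_2/\sqrt k$.
- *Hilbert's inequality* [21]. Every finite matrix with entries $1/(i-l)$ for $i\ne l$, and $0$ for $i=l$, has spectral norm at most $\pi$.

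Symbols introduced below are local to this appendix.

**The system.** We first describe a game on a binary tree of depth $R$. It has $R$ rounds of $2k$ steps. In each step, the disturbance precedes the input. Round $r$ has the following variables.

- For each node $\nu$ of depth $r-1$, a disturbance $d_{\nu,i}\in\mathbb R^k$ arrives at step $i\le2k$.
- For each such node, a scalar input $b_{\nu,l}$ is chosen at step $l\le k$.
- For each leaf $\omega$, an input $y_{r,\omega}\in\mathbb R^{2k}$ is chosen at step $2k$.

Let $\bar y_\nu$ be the average of $y_{r,\omega}$ over the leaves below $\nu$. For all nodes, leaves, and coordinates $j$, the constraints are

$$\Big\|b_\nu+\sum_id_{\nu,i}-P\bar y_\nu\Big\|_\infty\le\frac1R,\qquad\sum_{r=1}^R|y_{r,\omega,j}|\le1. \tag{21}$$

To realize the game as (1), use a shift register with $T$ state blocks and $T$ input channels. In each step, block $t$ receives the content of block $t-1$, input channel $t-1$, and a slot for a disturbance. The set $\mathcal X$ imposes (21) on block $T$. In addition, all entries of the state and input are bounded in modulus by $k$.

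At time $t$, we disturb only the slot of block $t$. Block $T$ then contains one play of the game at time $T$. At earlier times, it contains only inputs that are not part of this play and can be set to zero.

The matrix $A$ is nilpotent and both polytopes are symmetric. Each sum of absolute values in (21) requires $2^R$ linear inequalities. Since $k\le2^R$, we have $2^R\le M\le2^{CR}$.

**The distributions.** Choose a leaf $\omega^*$, and let $\nu_r$ be its ancestor of depth $r-1$. Choose $\xi^r\in[-1,1]^k$ with nonzero entries, and let $\alpha=48\mathrm e/(R\ln k)$. In round $r$, set

$$(d_{\nu_r,i})_l=\alpha\,\varepsilon_{r,i}\,\frac{\xi^r_l}{i-l}\qquad\text{for }l<i.$$

All other entries are zero. The $\varepsilon_{r,i}$ are independent and uniform on $\{-1,0,1\}$.

**The informed policy.** Let

$$K=\frac{1}{2\sqrt2\,\pi C_1\alpha}=c_0R\ln k.$$

A policy that knows $\omega^*$ and $\xi$ can read $\varepsilon_{r,i}$, $i\ge2$, from the disturbance. It chooses

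$$b_{\nu_r,l}=K\alpha\,\xi^r_l\sum_{2\le i<l}\frac{\varepsilon_{r,i}}{i-l}.$$

By Hilbert's inequality, $v=b_{\nu_r}+K\sum_id_{\nu_r,i}$ satisfies $\|v\|_2\le K\alpha\pi\sqrt{2k}$. By Kashin's theorem, $v=Py$ with $\|y\|_\infty\le1/2$.

The policy sets $y_{r,\omega}=2y$ on the leaves below that child of $\nu_r$ which does not lead to $\omega^*$. All other inputs are zero. Each leaf is used in at most one round, so (21) holds. The entrywise bounds hold because $K\alpha\le1$. Hence $p_T^*(K)=0$.

**An arbitrary controller.** Draw $\omega^*$ and all $\xi^r$ independently and uniformly. Give the controller the zero scenario and the disturbance with all $\varepsilon_{r,i}=1$. Let $p$ be its violation probability in this experiment.

In round $r$, the vector $v_r=b_{\nu_r}+\sum_id_{\nu_r,i}$ has entries

$$b_{\nu_r,l}+\alpha h_l\xi_l^r,\qquad h_l=\sum_{i=l+1}^{2k}\frac1{i-l}\ge\ln k.$$

The input $b_{\nu_r,l}$ is chosen before $\xi^r_l,\dots,\xi^r_k$ affect any disturbance. Therefore, $v_r$ has a density bounded by $(2\alpha\ln k)^{-k}$.

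Let $\mathcal B=\{Py:\|y\|_1\le6k/R\}$. Each point of $\mathcal B$ has such a representation with at most $k$ nonzero entries, and the columns of $P$ are unit vectors. By Hadamard's inequality,

$$\operatorname{vol}\mathcal B\le\binom{2k}{k}\frac{(12k/R)^k}{k!}\le\Big(\frac{48\mathrm e}{R}\Big)^k.$$

It follows that $\Pr(v_r\in\mathcal B)\le2^{-k}\le1/8$.

Let $\mathcal E_r$ be the event that the first constraint in (21) holds at $\nu_r$ and that all entries of all $y_{r,\omega}$ lie in $[-1,1]$. Then $\Pr(\mathcal E_r)\ge1-p$. On $\mathcal E_r$, the residual $v_r-P\bar y_{\nu_r}$ has $1$-norm at most $k/R$ and can be absorbed by the identity block of $P$. Thus $\mathcal E_r$ and $v_r\notin\mathcal B$ imply $\|\bar y_{\nu_r}\|_1\ge5k/R$.

Given $\nu_r$ and the history up to the end of round $r$, the leaf $\omega^*$ is uniform below $\nu_r$. For $Y_r=\mathbf 1_{\mathcal E_r}\|y_{r,\omega^*}\|_1$, the triangle inequality therefore gives

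$$\mathrm E\,Y_r\ge\frac{5k}{R}\Big(\frac78-p\Big).$$

By (21), $\sum_rY_r\le2k$ if no violation occurs, and $\sum_rY_r\le2kR$ in any case. Hence $5(\frac78-p)\le2+2Rp$, which implies $p\ge1/(2R)$.

Some fixed choice of $\omega^*$ and $\xi$ with nonzero entries attains this bound. Under the corresponding distribution, the zero scenario and the disturbance used in the experiment occur jointly with probability at least $9^{-T}$. The violation probability is therefore at least $9^{-T}/(2R)\ge27^{-T}$. ∎
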